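# Necessary and Sufficient Conditions for Inference in High-dimensional Multivariate Response Regression with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an entry of the coefficient matrix in a high-dimensional multivariate regression with hidden variables has an asymptotically normal estimator whose variance is at most that of least squares with the hidden variables observed. The sufficient conditions of Bing, Cheng, Feng and Ning require weak confounding, a sparse column of the precision matrix, and $o(\sqrt n/\log p)$ active features. We show that each of these requirements can be dropped, and we find the exact trade-off among them. A polynomial-time procedure succeeds under the new condition. No procedure succeeds outside it, provided the sparsities are polynomially smaller than $\sqrt p$. We also obtain the minimax length of confidence intervals up to constants. Confounding matters only through the feature of interest, where it multiplies a sparsity term and an error-correlation term.

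## 1 Introduction

When many responses are recorded on the same subjects, unmeasured factors such as batch effects tend to act on most of them at once. This biases every regression, but it also leaves a trace from which the bias may be removed. We ask exactly when the bias can be removed well enough for root-$n$ inference.

We observe $n$ independent copies of a centered pair $(X,Y)\in\mathbb R^p\times\mathbb R^m$ satisfying
$$
Y=\Theta^TX+B^TZ+E,\qquad Z=A^TX+W. \tag{1}
$$
The vector $Z\in\mathbb R^K$ is hidden, and $E$ is independent of $(X,Z)$. The second equation is a linear projection, so $W$ is uncorrelated with $X$ but may depend on it. Let $\Sigma,\Sigma_W,\Sigma_E$ be the covariance matrices of $X,W,E$, and put $\Omega=\Sigma^{-1}$. The target is $\Theta_{11}$. Five parameters describe the problem:

- $s$ bounds the number of nonzero rows of $\Theta$;
- $M$ bounds the $\ell_1$ norm of each row of $\Theta$;
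- $s_\Omega$ bounds the number of nonzero entries in the first column of $\Omega$;
- $a$ bounds $\|A_{1\cdot}\|_2$, the confounding of the feature of interest;
- $\kappa$ bounds $\|\Sigma_Ee_1\|_1$, the total covariance of $E_1$ with the errors.

Bing, Cheng, Feng and Ning (2022), hereafter BCFN, prove in their Theorem 2 that a doubly debiased estimator is asymptotically normal with variance $\sigma_{E_1}^2\Omega_{11}/n$, where $\sigma_{E_1}^2=\mathrm{Var}(E_1)$. Their conditions are
$$
\begin{gathered}
s\log p=o(\sqrt n),\qquad (s\vee s_\Omega)\log p\log m=o(n),\qquad M\sqrt n=o(m),\\
a\sqrt{\log m}+\Big(a\sqrt n+\sqrt{(s\vee s_\Omega)\log p}\Big)r_n=o(1).
\end{gathered}\tag{2}
$$
Here $r_n=o(1)$ bounds the prediction error in estimating the dense matrix $\Theta+AB$. As they explain, when $p>n$ this calls for $\|A\|_{\rm op}\to0$.

Our benchmark is the variance of least squares in a low-dimensional model with $Z$ observed,
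$$
\sigma_*^2=\sigma_{E_1}^2\big(\Omega_{11}+A_{1\cdot}^T\Sigma_W^{-1}A_{1\cdot}\big). \tag{3}
$$
Under (2) it reduces to the variance obtained by BCFN.

### 1.1 Related literature

For few features, inference in model (1) is studied by Wang et al. (2017) and McKennan and Nicolae (2019). Du, Wasserman and Roeder (2025) treat its generalized linear version. For many features, Bing, Ning and Xu (2022) study estimation. Guo, Ćevid and Bühlmann (2022) and Ouyang, Tan and Xu (2023) study inference with one response, assuming a factor model for $X$.

The closest later work is Ouyang et al. (2026), who allow many features, many responses and nonlinear links. They start from an estimate of $Z$ whose error, multiplied by the column sparsity $s_p$ of $\Theta$, tends to zero. They verify this for their initializer when $s_qs_p^3=o(n\wedge m)$, where $s_q$ counts the affected responses. All of these inference results give sufficient conditions. We know of no earlier matching necessary condition for (1) with $p>n$.

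Without hidden variables the picture is clearer. Cai and Guo (2017) obtain the interval length $n^{-1/2}+s\log p/n$. Bradic, Fan and Zhu (2022) obtain $n^{-1/2}+s_\Omega\log p/n$ for dense coefficients. Results that need only one of two sparsities to be $o(\sqrt n/\log p)$ include Javanmard and Montanari (2018), Bradic, Wager and Zhu (2019), Bellec and Zhang (2022), and Liu, Wang and Wang (2023). They do not transfer directly to (1), for two reasons. The relevant precision column of $(X,Z)$ contains the dense vector $A\Sigma_W^{-1}A_{1\cdot}$. In addition, any estimate of $Z$ built from $Y$ carries noise that may be correlated with $E_1$.

### 1.2 Main contributions

Define
$$
\rho_n=\frac Mm+\frac{(s\wedge s_\Omega)\log p}{n}+\bar a\left(\frac{s\log p}{n}+\frac{\kappa}{m}\right),\qquad \bar a=1\wedge\Big(a+\frac{s_\Omega\log p}{n}\Big). \tag{4}
$$

Our first contribution is an estimator that is asymptotically normal, with variance at most $(\sigma_*^2+o(1))/n$, whenever
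$$
s\log p=o(n)\qquad\text{and}\qquad \sqrt n\,\rho_n\to0. \tag{5}
$$
It never estimates $\Theta+AB$, so $r_n$ disappears. The table compares the two results. Its last three relaxations trade off as prescribed by (4).

| Quantity | BCFN | This paper |
|---|---|---|
| Operator norm of $A$ | tends to zero when $p>n$ | may be of constant order |
| $a$ | $o(1/\sqrt{\log m})$ and $o(1/(\sqrt n\,r_n))$ | may be of constant order |
| $s$ | $o(\sqrt n/\log p)$ | up to $o(n/\log p)$ |
| $s_\Omega$ | $o(n/(\log p\log m))$ | may equal $p$ |

We also allow every row of $\Theta$ to be nonzero, and we do not need the independence of $W$ and $X$ used in BCFN's Appendix A.

Our second contribution is the converse: under a standard condition on $p$, (5) is necessary (Theorem 2). Our third is the minimax interval length, including regimes where it exceeds $n^{-1/2}$ (Theorem 3). The first two terms of (4) are familiar from the work cited above. To our knowledge, the term containing $\bar a$ and the sharpness of the whole expression are new.

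Section 2 quantifies identifiability. Section 3 gives the procedure, Section 4 the guarantees, and Section 5 some practical limits. Proofs are in the appendices.

**Notation.** For a matrix $D$, $D_j$ is a column, $D_{i\cdot}$ is a row written as a column vector, and $\|D\|_\infty$ is the largest absolute entry. We write $e_1$ for the first basis vector, $\mathbf 1$ for the vector of ones, and $X_{-1}=(X_2,\dots,X_p)^T$. The standard normal distribution function is $\Phi$.

The sample is split into folds $I_1,\dots,I_4$. The same letter denotes a random vector and its data matrix on a fold, with one row per observation. On fold $j$, put $\langle D,D'\rangle_{(j)}=D^TD'/|I_j|$ and $\|x\|_{(j)}^2=\langle x,x\rangle_{(j)}$. Without a subscript, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $I_4$.

## 2 Identifiability of $\Theta_{11}$

BCFN show that $\Theta$ is identified as $m\to\infty$. Inference depends on how much ambiguity remains at finite $m$. There are two sources.

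**Proposition 1.** *Let $K=1$, $X\sim N(0,I_p)$ and $Z=a'X_1+W$, where $W\sim N(0,1)$ is independent of $X$. Let $E$ be Gaussian. In each pair below, the two values of $(a',\Theta,B^T,\Sigma_E)$ give the same law of $(X,Y)$.*

*(a) $(x,0,\mathbf 1,I_m)$ and $(0,\,xe_1\mathbf 1^T,\,\mathbf 1,\,I_m)$, for any $x\ge0$.*

*(b) $(a',0,\mathbf 1,I_m/2)$ and $(a',\,-a'xe_1e_1^T,\,\mathbf 1+xe_1,\,\Sigma_E')$, where $0\le x\le1/(10\sqrt m)$ and*
$$
\Sigma_E'=I_m/2-x(e_1\mathbf 1^T+\mathbf 1e_1^T)-x^2e_1e_1^T.
$$
*The eigenvalues of $\Sigma_E'$ lie in $[1/4,3/4]$, and $\|\Sigma_E'e_1\|_1\le1/2+mx$.*

*Proof.* The law is determined by $\Theta+AB$ and $B^TB+\Sigma_E$, and both agree within each pair. Also $\|\Sigma_E'-I_m/2\|_{\rm op}\le2x\sqrt m+x^2\le1/4$. The first column of $\Sigma_E'$ has one entry in $(0,1/2]$ and $m-1$ entries equal to $-x$. ∎

Pair (a) moves an effect from $A$ into $\Theta$. Pair (b) hides a change of the loading $B_1$ inside the error covariance. The second pair is the origin of the term $\bar a\kappa/m$.

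**Remark 1 (A condition missing from (2)).** In pair (b), take $p=2n$, $m\asymp n^{11/20}$, $a'=n^{-1/5}$ and $x=1/(10\sqrt m)$. The proof of BCFN's Corollary 1 gives $r_n\asymp n^{-2/5}$. Both models then satisfy all hypotheses of their Theorem 2, with $s=s_\Omega=M=1$. Yet their values of $\Theta_{11}$ differ by order $n^{-19/40}$, so no estimator is root-$n$ consistent under both.

That theorem therefore needs a further condition when $m\ll n$. Its proof replaces $n\wedge m$ by $n$, which is justified when $n=O(m)$. This remark concerns the preprint of January 2022; we make no claim about the journal version.

## 3 Methodology

Let $I_1,I_2,I_3$ each have size $n_0\le n/4$, and let $I_4$ have size $N=n-3n_0$. The tuning parameters are a constant $L$ and
$$
\lambda=\sqrt{\log p/n_0},\qquad \lambda_0=\ell_n/\sqrt n,\qquad\text{where }\ell_n\to\infty\text{ and }\ell_n\le\sqrt{\log p}.
$$
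The *default tuning* is $n_0=\lfloor n/4\rfloor$ and $\ell_n=\sqrt{\log p}$. Ties in a program are broken by a fixed measurable rule that uses only its inputs. If a program is infeasible or a required inverse does not exist, the output is arbitrary. We show that this has vanishing probability.

### 3.1 Construction of proxies for $Z$

Let $\mathcal V=[-1/m,1/m]^m$. For $k=1,\dots,K$, let $P_k^\perp$ project onto the orthogonal complement of $Yv_1,\dots,Yv_{k-1}$ on $I_1$. Choose $v_k\in\mathcal V$ with
$$
\|P_k^\perp Yv_k\|_{(1)}\ge\tfrac12\max_{v\in\mathcal V}\|P_k^\perp Yv\|_{(1)}. \tag{6}
$$
Nesterov's (1998) semidefinite relaxation achieves this in randomized polynomial time. The criterion is that of robust principal component analysis as in McCoy and Tropp (2011).

Put $V=(v_1,\dots,v_K)$, $U=V^TY$ and $T=(X_1,U^T)^T\in\mathbb R^{K+1}$. The entries of $U$ are diversified projections in the sense of Fan and Liao (2022). If $H=BV$ is invertible, then (1) gives the exact identity
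$$
Y_1=\beta^TT+\theta^TX_{-1}+\varepsilon, \tag{7}
$$
where
$$
b=H^{-1}B_1,\qquad \begin{pmatrix}\beta_1\\ \theta\end{pmatrix}=\Theta(e_1-Vb),\qquad \beta=\begin{pmatrix}\beta_1\\ b\end{pmatrix},\qquad \varepsilon=E_1-b^TV^TE.
$$
The dense matrix $A$ does not appear in (7).

### 3.2 Initial estimation

On $I_2$, compute the lasso
$$
(\tilde\beta,\tilde\theta)\in\arg\min_{\beta',\theta'}\ \|Y_1-T\beta'-X_{-1}\theta'\|_{(2)}^2+2L\lambda\|\theta'\|_1. \tag{8}
$$
Define the residual variable $T_0=Y_1-\tilde\beta^TT-\tilde\theta^TX_{-1}$. On $I_3$, compute
$$
\hat q_k=\langle X_{-1},T_k\rangle_{(3)}\quad(0\le k\le K+1),\qquad \hat Q=(\hat q_1,\dots,\hat q_{K+1}),\qquad \hat S=\langle T,T\rangle_{(3)}.
$$

### 3.3 Calibrated node-wise regression

The remaining steps use $I_4$. For $0\le k\le K+1$, let
$$
\phi_k=\arg\min\big\{\|\phi\|:\ \phi\in\mathbb R^N,\ \|\langle X_{-1},\phi\rangle-\hat q_k\|_\infty\le L\lambda\big\}. \tag{9}
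$$
The vector $\phi_k$ reproduces the covariances of $T_k$ with $X_{-1}$ without using $X_1$ or $Y$ on $I_4$. This device is taken from Wang and Shah (2020). Related calibrations appear in Bradic, Fan and Zhu (2022) and Liu, Wang and Wang (2023).

Let $\hat\gamma$ have the smallest $\ell_1$ norm among all vectors whose residual $z=X_1-X_{-1}\hat\gamma$ satisfies
$$
\begin{gathered}
\|\langle X_{-1},z\rangle\|_\infty\le L\lambda,\qquad |\langle z,\phi_k\rangle|\le\lambda_0\|\phi_k\|\quad(0\le k\le K+1),\\
\|z\|\le L,\qquad \langle z,X_1\rangle\ge1/L,\qquad \|z\|_\infty\le n^{1/4}.
\end{gathered}\tag{10}
$$
Set
$$
\hat\tau^2=\langle z,X_1\rangle,\qquad \bar w=z/\hat\tau^2,\qquad h=e_1-\langle T,\bar w\rangle,\qquad \tilde h=e_1-(\hat Se_1-\hat Q^T\hat\gamma)/\hat\tau^2.
$$
The vector $h$ measures how far $\bar w$ is from being orthogonal to the proxies. Its counterpart $\tilde h$ does not use the responses on $I_4$.

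### 3.4 Estimation and inference of $\Theta_{11}$

We remove $h$ with instruments that are nearly orthogonal to $X_{-1}$. Let $\Psi\in\mathbb R^{N\times(K+1)}$ solve
$$
\begin{gathered}
\text{minimize}\quad \tilde h^T\big(\hat S-\langle\Psi,\Psi\rangle\big)^{-1}\tilde h\\
\text{subject to}\quad \|\langle X_{-1},\Psi\rangle-\hat Q\|_\infty\le L\lambda,\quad \hat S-\langle\Psi,\Psi\rangle\succeq L^{-1}I,\quad \|\Psi\|_\infty\le n^{1/4}.
\end{gathered}\tag{11}
$$
The objective equals $\sup_x\{2x^T\tilde h-x^T\hat Sx+\|\Psi x\|^2\}$, so the program is convex. Put
$$
R=T-\Psi,\qquad J=\langle T,R\rangle,\qquad w=\bar w+RJ^{-1}h.
$$
Then $\langle T,w\rangle=e_1$. The estimator and its variance estimate are
$$
\hat\Theta_{11}=\tilde\beta_1+\langle w,T_0\rangle,\qquad \hat\sigma_n^2=\|T_0\|^2\|w\|^2. \tag{12}
$$
The confidence interval at level $1-\alpha$ is $\hat\Theta_{11}\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_n/\sqrt N$.

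Minimizing a variance under balance and sup-norm constraints goes back to Javanmard and Montanari (2014). Program (11) is arranged so that $R$ is affine in the noisy proxies, which makes their correlation with $E_1$ explicit. The bias caused by the instruments is proportional to $\|h\|_2$, and this produces the factor $\bar a$ in (4).

The *short version* of the procedure skips Section 3.3 and takes $\bar w=0$ and $h=\tilde h=e_1$.

## 4 Theoretical analysis

### 4.1 Assumptions

The number $K$ is fixed and known, and $m,p\to\infty$ with $n$. Fix constants $0<c_0\le1/(4K)$ and $C_0\ge4$. The five parameters may vary with $n$, subject to
$$
2\le s,s_\Omega\le p,\qquad M\ge1,\qquad a\ge0,\qquad 1\le\kappa\le C_0\sqrt m.
$$

**Assumption 1.** $\mathbb E\exp(x^TW)\le\exp(C_0\|x\|_2^2/2)$ for all $x$, and the same holds for $E$. Also $\sigma_{E_1}^2\ge c_0$.

**Assumption 2.** $\Sigma_W\succeq c_0I$, $\mathrm{Cov}(Z)\preceq C_0I$, $\max_j\|B_j\|_2^2\le C_0$ and $BB^T\succeq c_0mI$.

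**Assumption 3.** $X\sim N(0,\Sigma)$, $\Sigma\succeq c_0I$, and $\Sigma_{SS}\preceq C_0I$ whenever $|S|\le s$.

**Assumption 4.** $\max_i\|\Theta_{i\cdot}\|_1\le M$, $\|\Omega_1\|_0\le s_\Omega$, $\|A_{1\cdot}\|_2\le a$ and $\|\Sigma_Ee_1\|_1\le\kappa$. For some set $S$ with $|S|\le s$,
$$
\sum_{i\notin S}\Big(|\Theta_{i1}|+\frac{\|\Theta_{i\cdot}\|_1}{m}\Big)\le s\sqrt{\frac{\log p}{n}}. \tag{13}
$$

Assumptions 1–3 follow from the regularity conditions of BCFN, apart from the lower bound on $\sigma_{E_1}^2$, which we use to studentize. Condition (13) holds whenever $\Theta$ has at most $s$ nonzero rows. The choice $\kappa=C_0\sqrt m$ imposes nothing beyond Assumption 1.

Let $\mathcal P_n$ be the class of models satisfying Assumptions 1–4. Every asymptotic statement below holds along every sequence of members of $\mathcal P_n$, and hence uniformly. "With high probability" means with probability tending to one.

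### 4.2 Asymptotic normality of $\hat\Theta_{11}$

Let $\rho(\lambda)$ and $\bar a(\lambda)$ be given by (4) with $\lambda^2$ in place of $\log p/n$. We work under
$$
s\lambda^2\to0,\qquad \sqrt s\,M=o(m),\qquad L\ge L_0, \tag{14}
$$
where $L_0$ depends only on $K,c_0,C_0$. The first result justifies (7), whatever the strength of the confounding.

**Lemma 1.** *Under (14), with high probability all singular values of $H=BV$ lie between two positive constants that depend only on $K,c_0,C_0$.*

**Theorem 1.** *Under (14),*
$$
\sqrt N\,(\hat\Theta_{11}-\Theta_{11})=\hat\sigma_n\zeta+O_{\mathbb P}\big(\sqrt n\,\rho(\lambda)+\ell_n\sqrt s\,\lambda\big),
$$
*where $\zeta\to N(0,1)$ in distribution. With high probability, $\hat\sigma_n$ lies between two positive constants. The same holds for the short version, with remainder $O_{\mathbb P}\big(\sqrt n\,(M/m+s\lambda^2+\kappa/m)\big)$.*

With the default tuning, the interval therefore has asymptotically exact coverage and length of order $n^{-1/2}$ whenever $\sqrt n\rho_n\to0$ and $s\log^2p=o(n)$. This tuning uses none of $s,s_\Omega,M,a,\kappa$.

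### 4.3 Efficiency

**Proposition 2.** *Under (14), the short version satisfies $\hat\sigma_n^2\le\sigma_*^2+o_{\mathbb P}(1)$. The full version satisfies the same bound if $s_\Omega\lambda^2\to0$.*

An inequality is the natural statement here. When the relevant precision column is dense, a debiased estimator can have variance below the least squares benchmark (van de Geer, 2019).

When $\bar a\to0$, rotating the folds removes the cost of splitting.

**Corollary 1.** *Suppose $s\log^2p=o(n)$, $\sqrt n\rho_n\to0$ and $\bar a\to0$. Use the default tuning with $L\ge L_0$ on four equal folds, discarding at most three observations. Let $\hat\Theta_{11}^{\rm avg}$ average (12) over the four cyclic rotations of the folds. Then*
$$
\sqrt n\,(\hat\Theta_{11}^{\rm avg}-\Theta_{11})=\frac1{\sqrt n}\sum_{i=1}^n(\Omega_1^TX_{i\cdot})E_{i1}+o_{\mathbb P}(1).
$$
*The right side is asymptotically normal with variance $\sigma_{E_1}^2\Omega_{11}$.*

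**Remark 2 (Comparison with BCFN).** Conditions (2) together with $n=O(m)$ imply the hypotheses of Corollary 1. Indeed, they give $\bar a\to0$, $\sqrt n\kappa/m=O(1)$ and $s\log p/\sqrt n\to0$. Corollary 1 thus gives BCFN's limit law, with the same variance and with no condition on $r_n$ or on the other rows of $A$.

### 4.4 Necessity and the minimax length

We say that *oracle inference is possible* if there are statistics $\hat\vartheta_n$ and $\hat\sigma_n>0$ such that, along every sequence in $\mathcal P_n$,
$$
\sqrt n(\hat\vartheta_n-\Theta_{11})/\hat\sigma_n\to N(0,1)\qquad\text{and}\qquad\hat\sigma_n^2\le\sigma_*^2+o_{\mathbb P}(1).
$$
As in Cai and Guo (2017), the lower bounds need enough features. For some fixed $\epsilon_0\in(0,1/2)$, we require
$$
(s\vee s_\Omega)\wedge n\le p^{1/2-\epsilon_0}. \tag{15}
$$

**Theorem 2.** *If (5) holds, then oracle inference is possible in randomized polynomial time. Conversely, if (15) holds and oracle inference is possible, then (5) holds.*

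For $\alpha\in(0,1/2)$, define the minimax half-length
$$
\mathcal L_n(\alpha)=\inf\Big\{l:\ \text{some estimator }\hat\vartheta_n\text{ has }\sup_{\mathcal P_n}\mathbb P\big(|\hat\vartheta_n-\Theta_{11}|>l\big)\le\alpha\Big\}.
$$

**Theorem 3.** *Suppose $s\log p=o(n)$, $\sqrt sM=o(m)$ and (15) holds. For each fixed $\alpha$ and all large $n$,*
$$
\mathcal L_n(\alpha)\asymp\frac1{\sqrt n}+\Big(\frac Mm\wedge\bar a\Big)+\frac{(s\wedge s_\Omega)\log p}{n}+\bar a\left(\frac{s\log p}{n}+\frac\kappa m\right).
$$
*The upper bound does not need (15).*

The lower bounds use only jointly Gaussian models in which $\Theta$ has at most $s$ nonzero rows. Both theorems therefore also hold over the exactly row-sparse class of BCFN.

**Remark 3 (Confounding and sparsity).** Let $s_\Omega$ be bounded, $\log p=o(\sqrt n)$, and $m\gg(M+\kappa)\sqrt n$. If $a=n^{-x}$ with $0\le x\le1/2$, the exact threshold is $s=o(n^{1/2+x}/\log p)$. The hard instances have $\Sigma=I_p$. Confounding of the target feature thus restores the square-root sparsity barrier even when the design distribution is known.

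**Remark 4 (The number of responses).** Let $M$ be bounded. If $\kappa$ is bounded, the requirement on $m$ is $m\gg\sqrt n$, as in classical factor-augmented regression (Bai and Ng, 2006). If $\kappa\asymp\sqrt m$, one also needs $m\gg\bar a^2n$. This can matter even when $a=0$, because the data cannot distinguish $A_{1\cdot}=0$ from $\|A_{1\cdot}\|_2\asymp1\wedge(s_\Omega\log p/n)$.

## 5 Practical considerations

The procedure is designed to reach the theoretical boundary, and we report no numerical study. The constant $L_0$ depends on the regularity constants. The default tuning adapts to the five parameters, but the construction in Theorem 2 chooses $n_0$, $\ell_n$ and the version from them. We do not settle necessity outside (15), and we do not treat growing $K$.

## A Main proofs

Positive constants $c,C$ may change from line to line. In Lemmas 1 and 2 they depend only on $K,c_0,C_0$. Elsewhere they may also depend on $L$. Put
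$$
\mu=M/m,\qquad t^2=s\lambda^2+1/m,\qquad u=1\wedge s_\Omega\lambda^2.
$$
Under (14) we have $t\to0$, $\sqrt s\mu\to0$, $\lambda_0\le\lambda\le t$ and $\kappa/m\le C_0t$.

After proving Lemma 1, we condition on $I_1$ and work on the event of that lemma. After Lemma 3, we do the same with $I_2$. Population moments then refer to a new observation. Write the linear projections on $X_{-1}$ as
$$
X_1=\gamma^TX_{-1}+\eta,\qquad T=G^TX_{-1}+\xi.
$$
Let $\tau^2=\mathrm{Var}(\eta)=1/\Omega_{11}\in[c_0,C_0]$ and $\Lambda=\mathrm{Cov}(\xi)$. By Gaussianity, $\eta$ is independent of $X_{-1}$. Finally, put
$$
\nu=V^TE,\quad \Pi=(\Theta+AB)V,\quad \pi=\Pi_{1\cdot},\quad \delta=\beta-\tilde\beta,\quad \Delta=\theta-\tilde\theta,\quad g=J^{-1}h.
$$

### A.1 Proof of Lemma 1: the proxies

For $v\in\mathcal V$, Assumption 4 gives $\|\Theta v\|_\infty\le\mu$ and $\|\Theta v\|_1\le s(\mu+\lambda)$. Split any vector $x$ into blocks of $s$ coordinates in decreasing order of magnitude. Assumption 3 then gives $\|\Sigma^{1/2}x\|_2\le\sqrt{C_0}(\|x\|_2+\|x\|_1/\sqrt s)$. Hence
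$$
\sup_{v\in\mathcal V}\|\Sigma^{1/2}\Theta v\|_2\le C\sqrt s(\mu+\lambda)=o(1). \tag{16}
$$
Since $\lambda s(\mu+\lambda)\to0$, Lemma 8 yields $\sup_{\mathcal V}\|X\Theta v\|_{(1)}=o_{\mathbb P}(1)$. Since $\|v\|_2\le m^{-1/2}$, Lemma 7(b) yields $\sup_{\mathcal V}\|Ev\|_{(1)}=o_{\mathbb P}(1)$. Therefore
$$
\sup_{v\in\mathcal V}\|Yv-ZBv\|_{(1)}=o_{\mathbb P}(1). \tag{17}
$$

With high probability the eigenvalues of $\langle Z,Z\rangle_{(1)}$ lie in $[c_0/2,2C_0]$. The set $B\mathcal V$ lies in the ball of radius $\sqrt{C_0}$, so $\|H\|_{\rm op}\le C$. It also contains the ball of radius $r_0=c_0/\sqrt{C_0}$, because $B^T(BB^T)^{-1}x\in\mathcal V$ whenever $\|x\|_2\le r_0$.

For $k\le K$, there is an $x$ of norm $r_0$ such that $Zx$ is orthogonal to the $k-1$ vectors $Yv_1,\dots,Yv_{k-1}$. By (17), the maximum in (6) is at least $c$. Thus the Gram–Schmidt lengths of the columns of $YV$ are bounded below. Their Gram matrix has bounded entries and determinant at least $c$, so its smallest eigenvalue is at least $c$. A second use of (17) gives, for all unit $x$,
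$$
\sqrt{2C_0}\,\|Hx\|_2\ge\|ZHx\|_{(1)}\ge\|YVx\|_{(1)}-o_{\mathbb P}(1)\ge c.\qquad∎
$$

### A.2 Proof of Theorem 1: asymptotic normality

On $I_4$ we have $T_0=T\delta+X_{-1}\Delta+\varepsilon$ and $\langle T,w\rangle=e_1$. Therefore
$$
\hat\Theta_{11}-\Theta_{11}=\underbrace{(\beta_1-\Theta_{11})}_{D_1}+\underbrace{\langle\bar w,X_{-1}\Delta\rangle}_{D_2}+\underbrace{g^T\langle R,X_{-1}\rangle\Delta}_{D_3}+\underbrace{\langle w,\varepsilon\rangle}_{D_4}.
$$

*The terms $D_1,D_2,D_3$.* By Lemmas 2–5, with high probability
$$
|D_1|\le C\mu,\qquad |D_2|\le C\min(t^2,\,u+\lambda_0t),\qquad |D_3|\le C\|h\|_2\,t^2.
$$
In the full version, Lemmas 2(c) and 4(b) also give
$$
\|h\|_2\le C\big(\bar a(\lambda)+\mu+\lambda_0\big). \tag{18}
$$
In the short version, $D_2=0$ and $\|h\|_2=1$.

*The term $D_4$.* Let $\mathcal F$ be generated by the first three folds, any randomization in (6), and $(X,Z)$ on $I_4$. The errors on $I_4$ are independent of $\mathcal F$, while $\bar w$ and $\Psi$ are $\mathcal F$-measurable. Let $\bar\nu=(0,\nu^T)^T$ and define
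$$
T^\circ=T-\bar\nu,\quad R^\circ=R-\bar\nu,\quad g^\circ=\langle T^\circ,R^\circ\rangle^{-1}\big(e_1-\langle T^\circ,\bar w\rangle\big),\quad w^\circ=\bar w+R^\circ g^\circ.
$$
All four quantities are $\mathcal F$-measurable.

The columns of $\bar\nu$ have norm $O_{\mathbb P}(m^{-1/2})$, while $\bar w$ and the columns of $T$ and $R$ have bounded norm. Since $\|J^{-1}\|_{\rm op}\le4L$, the inverse defining $g^\circ$ exists with high probability, and
$$
\|g-g^\circ\|_2+\|w-w^\circ\|=O_{\mathbb P}(m^{-1/2}). \tag{19}
$$
Using $w=w^\circ+R^\circ(g-g^\circ)+\bar\nu g$, we obtain
$$
D_4=\langle w^\circ,E_1\rangle-\langle w^\circ,\nu b\rangle+(g-g^\circ)^T\langle R^\circ,\varepsilon\rangle+g^T\langle\bar\nu,\varepsilon\rangle.
$$
Chebyshev's inequality conditional on $\mathcal F$, together with (19), shows that the second and third terms are $O_{\mathbb P}((mn)^{-1/2})$. Lemmas 2(a) and 7(a) give $\|\langle\bar\nu,\varepsilon\rangle\|_2\le C\kappa/m+O_{\mathbb P}((mn)^{-1/2})$. Hence
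$$
D_4=\langle w^\circ,E_1\rangle+O_{\mathbb P}\big(\|h\|_2\,\kappa/m+(mn)^{-1/2}\big).
$$

*Collecting the terms.* We have $1/m\le\mu\le\rho(\lambda)$ and $1/n\le\lambda^2\le\rho(\lambda)$. Moreover,
$$
\begin{aligned}
\min(t^2,u+\lambda_0t)&\le(s\wedge s_\Omega)\lambda^2+1/m+\lambda_0t,\\
(\bar a(\lambda)+\mu+\lambda_0)(t^2+\kappa/m)&\le C\big(\rho(\lambda)+\lambda_0t\big),\\
\lambda_0t&\le\lambda_0\sqrt s\lambda+\lambda^2+1/m.
\end{aligned}
$$
With (18), these give
$$
\hat\Theta_{11}-\Theta_{11}=\langle w^\circ,E_1\rangle+O_{\mathbb P}\big(\rho(\lambda)+\lambda_0\sqrt s\lambda\big). \tag{20}
$$
For the short version, the same bounds on $D_1,D_3,D_4$ give the remainder $O_{\mathbb P}(\mu+s\lambda^2+\kappa/m)$.

*Normality.* With high probability $\|w\|\le C$, and $1=\langle X_1,w\rangle$ forces $\|w\|\ge c$. The variable $T_0-E_1$ has standard deviation at most $Ct$, so $\|T_0\|^2=\sigma_{E_1}^2+o_{\mathbb P}(1)$. Thus $\hat\sigma_n$ is bounded above and below. By (19), $\hat\sigma_n/(\sigma_{E_1}\|w^\circ\|)\to1$ in probability.

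The entries of $T^\circ$ are sub-Gaussian, so the sup-norm constraints in (10) and (11) give $\|w^\circ\|_\infty=O_{\mathbb P}(n^{1/4})$. Apply the Berry–Esseen theorem conditionally on $\mathcal F$. The Kolmogorov distance between $\sqrt N\langle w^\circ,E_1\rangle/(\sigma_{E_1}\|w^\circ\|)$ and $N(0,1)$ is at most
$$
\frac{C\|w^\circ\|_\infty}{\sqrt N\,\|w^\circ\|}=o_{\mathbb P}(1).
$$
Taking $\zeta=\sqrt N\langle w^\circ,E_1\rangle/\hat\sigma_n$ completes the proof. ∎

### A.3 Proofs of Proposition 2 and Corollary 1: efficiency

For the short version, Lemmas 5 and 2(c) give
$$
\|w\|^2\le e_1^T\Lambda^{-1}e_1+o_{\mathbb P}(1)=\sigma_*^2/\sigma_{E_1}^2+o_{\mathbb P}(1).
$$

For the full version, let $u\to0$. Lemma 4(c) gives $\|\bar w\|^2=\Omega_{11}+o_{\mathbb P}(1)$ and $\lambda\|\hat\gamma\|_1=o_{\mathbb P}(1)$. By (23) below,
$$
\hat\tau^2(\tilde h-h)=\big(\langle T,T\rangle-\hat S\big)e_1-\big(\langle X_{-1},T\rangle-\hat Q\big)^T\hat\gamma=o_{\mathbb P}(1).
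$$
Lemmas 5, 4(b) and 2(c) then give $\|Rg\|^2\le A_{1\cdot}^T\Sigma_W^{-1}A_{1\cdot}+o_{\mathbb P}(1)$. For the cross term, note that $\langle X_1,Rg\rangle=(Jg)_1=h_1=0$. Hence
$$
\hat\tau^2\langle\bar w,Rg\rangle=-\hat\gamma^T\langle X_{-1},R\rangle g=O_{\mathbb P}(\lambda\|\hat\gamma\|_1)=o_{\mathbb P}(1).
$$
Expanding $\|w\|^2=\|\bar w+Rg\|^2$ proves Proposition 2.

Under the hypotheses of Corollary 1, (14) holds and the remainder in (20) is $o_{\mathbb P}(n^{-1/2})$. By (18), $g=o_{\mathbb P}(1)$. Lemma 4(c) and (19) then give $\|w^\circ-\eta/\tau^2\|=o_{\mathbb P}(1)$. Both vectors are $\mathcal F$-measurable, and $\eta/\tau^2=X\Omega_1$. Thus
$$
\hat\Theta_{11}-\Theta_{11}=\langle X\Omega_1,E_1\rangle+o_{\mathbb P}(n^{-1/2}).
$$
Averaging over the rotations gives the expansion, and Lyapunov's theorem gives normality. ∎

### A.4 Hard instances

Assume (15). We describe the instances for $K=1$. Unless stated otherwise, $B=\mathbf 1^T$, $\Theta=0$, $A=0$, and the coordinates of $X,W,E$ are independent standard normal variables.

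For general $K$, divide the responses into $K$ blocks of size at least $\lfloor m/K\rfloor$. Use the construction on the first block, with $\mathbf 1$ denoting its indicator. Let each other block load with coefficient one on its own independent standard normal factor. Assumption 2 then holds for large $m$.

Call $x_n$ an *undetectable gap* if there are two mixtures of $n$-sample laws from $\mathcal P_n$ with the following properties. The value of $\Theta_{11}$ is constant on each mixture, the two values differ by at least $x_n$, and the total variation distance between the mixtures tends to zero.

We use $Q_d$, $(\omega_1,\omega_2,\omega_3)$, $\varrho$, $\varrho'$ and $c_2$ from Lemma 6. In every instance below, the eigenvalues of $\Sigma,\Sigma_W,\Sigma_E$ and $\mathrm{Cov}(Z)$ lie in $[1/4,2]$, and the nonzero loadings lie in $[1/2,2]$. Assumptions 1–3 therefore hold.

**(i) The sparsity term.** Take $j=s\wedge s_\Omega$ and the largest allowed $\varrho$. Set $X_1=\omega_1$ and $Y_1=Z+\omega_2$. Under $Q_0$, $\Theta=0$. Under $Q_d$, (26) shows that $E_1=\omega_3$ and that the only nonzero column of $\Theta$ is
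$$
\Theta_1=\big(-\varrho',\,(1+\varrho')d^T\big)^T.
$$
Also $\Omega_1$ is proportional to $(1,-d^T)^T$. Both columns have at most $j$ nonzero entries, and the entries of $\Theta_1$ are at most one in absolute value. Assumption 4 holds, so $c_2\{1\wedge(s\wedge s_\Omega)\log p/n\}$ is an undetectable gap.

**(ii) Confounding times sparsity.** Take $j=s$, the largest allowed $\varrho$, and $a'=a\wedge1$. Let $X_1$ be independent of $(\omega_1,\omega_2,X_{-1})$. Set $Z=a'X_1+\omega_1$ and $Y_1=Z+\omega_2$. Under $Q_0$, $\Theta=0$. Under $Q_d$, we have $\Sigma=I_p$, $A=(a',d^T)^T$ and
$$
Y_1=a'\varrho'X_1+(1+\varrho')d^TX_{-1}+(1-\varrho')Z+\omega_3.
$$
This model lies in $\mathcal P_n$ and has $\Theta_{11}=a'\varrho'$. Thus $c_2(a\wedge1)(1\wedge s\log p/n)$ is an undetectable gap.

**(iii) The identification terms.** Use pair (a) of Proposition 1 with $x=\mu\wedge c_2\bar a$. Use pair (b) with $a'=c_2\bar a$ and $x=\kappa/(10C_0m)$. All four models satisfy Assumption 4, except that their value of $a'$ may exceed $a$.

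If $a'>a$ in one of these models, take $j=s_\Omega$ and $\varrho'=a'-a$. This is allowed because
$$
\varrho\le\varrho'\le c_2\bar a-a\le c_2(1\wedge s_\Omega\log p/n).
$$
Set $X_1=\omega_1$ and $Z=a'\omega_1+\omega_2$, leaving $\Theta,B,\Sigma_E$ unchanged. Under $Q_0$ this is the original model. Under $Q_d$,
$$
Z=aX_1+(1+\varrho')d^TX_{-1}+\omega_3,\qquad \|\Omega_1\|_0\le s_\Omega,
$$
so the model lies in $\mathcal P_n$. By Lemma 6, the mixture over $d$ is within $o(1)$ of the original model in total variation. Hence $\mu\wedge c_2\bar a$ and $c_2\bar a\kappa/(10C_0m)$ are undetectable gaps.

**(iv) Parametric shifts.** Compare $\Theta=0$ with $\Theta=xn^{-1/2}e_1v^T$, where $x>0$ is fixed and $v\in\mathbb R^m$. Given the design, this is a Gaussian shift with noise covariance $I_m+B^TB$. For the two choices of $v$ used below, the total variation distance is therefore
$$
2\Phi\Big(\tfrac x2\sqrt{v^T(I_m+B^TB)^{-1}v}\Big)-1+o(1). \tag{21}
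$$
The quadratic form is at most $1$ for $v=e_1$. It equals $2$ for $v=e_1+\mathbf 1=(I_m+B^TB)e_1$.

Finally, when $s\log p\le n$,
$$
\bar a\,\frac{s\log p}{n}\le(a\wedge1)\frac{s\log p}{n}+\frac{(s\wedge s_\Omega)\log p}{n}. \tag{22}
$$

### A.5 Proof of Theorem 2: the exact condition

*Sufficiency.* Put
$$
\epsilon_n=(\sqrt n\rho_n+s\log p/n)^{1/5}\to0,\qquad n_0=\lceil\epsilon_nn\rceil,\qquad \ell_n=\sqrt{\log p}\wedge\epsilon_n^{-1}.
$$
Then $N/n\to1$, $s\lambda^2\le\epsilon_n^4$ and $\ell_n\sqrt s\lambda\le\epsilon_n$. Since $\rho(\lambda)\le(n/n_0)^2\rho_n$, we also have $\sqrt n\rho(\lambda)\le\epsilon_n^3$. Condition (14) holds because $\sqrt s\mu\le\sqrt n\rho_n$ for large $n$.

If $s_\Omega\lambda^2\le\epsilon_n$, use the full version. Otherwise use the short version. In that case $\bar a(\lambda)\ge\epsilon_n$, so
$$
\sqrt n(\mu+s\lambda^2+\kappa/m)\le\sqrt n\rho(\lambda)/\epsilon_n\le\epsilon_n^2.
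$$
In both cases, Theorem 1 and Proposition 2 give oracle inference.

*Necessity.* Suppose oracle inference is possible. Consider two mixtures of members of $\mathcal P_n$, with $\Theta_{11}$ constant on each. Suppose the two values differ by at least $y/\sqrt n$ and $\sigma_*\le\bar\sigma$ on all members, for constants $y,\bar\sigma>0$. The test that thresholds $\hat\vartheta_n$ at the midpoint has error probabilities at most $\Phi(-y/(2\bar\sigma))+o(1)$, uniformly over the members. The total variation distance between the mixtures is therefore at least
$$
2\Phi\big(y/(2\bar\sigma)\big)-1-o(1). \tag{$*$}
$$
We apply this three times, passing to subsequences where needed.

First, suppose $s\log p/n$ is bounded away from zero. Lemma 6 with $j=s$ then allows a constant $\varrho>0$. Take pair (iv) with $v=e_1$ and $x=1$. In each member, replace $(E_1,X_{-1})$ by $(\omega_2,X_{-1})$ drawn from $Q_d$, and mix over $d$. Since $\omega_2-d^TX_{-1}$ is independent of $X$ with variance $1-\varrho$, the new models have at most $s$ nonzero rows and $\sigma_*^2=1-\varrho$. By Lemma 6 and (21), the two mixtures are at distance at most $2\Phi(1/2)-1+o(1)$. This contradicts $(*)$, so $s\log p=o(n)$.

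Second, suppose $\sqrt n\mu\ge2x$ for a constant $x>0$. Pair (iv) with $v=e_1+\mathbf 1$ lies in $\mathcal P_n$, because $\|\Theta_{1\cdot}\|_1\le2mx/\sqrt n\le M$. It has $y=2x$ and $\sigma_*=1$, but its distance tends to $2\Phi(x/\sqrt2)-1$. This contradicts $(*)$, so $\sqrt n\mu\to0$.

Third, $\sigma_*$ is bounded on $\mathcal P_n$. By $(*)$, every undetectable gap is $o(n^{-1/2})$. Instances (i)–(iii) and inequality (22) show that the remaining terms of $\rho_n$ are $o(n^{-1/2})$. ∎

### A.6 Proof of Theorem 3: the minimax length

*Lower bound.* Suppose two mixtures have total variation distance below $1-2\alpha$ and targets differing by $x_n$. Thresholding at the midpoint shows that $\mathcal L_n(\alpha)\ge x_n/2$. Apply this to (i)–(iii), and to (iv) with $v=e_1$ and a small constant $x$. Together with (22), this gives every term.

*Upper bound.* Take $n_0=\lfloor n/4\rfloor$ and $\ell_n=\sqrt{\log p}\wedge\sqrt{n/(s\log p)}$. Theorem 1 gives error $O_{\mathbb P}(n^{-1/2}+\rho_n)$ uniformly over $\mathcal P_n$. This proves the claim when $\mu\le\bar a$.

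Now suppose $\bar a<\mu$. Then $\bar a\to0$ and $u\to0$. Put $\hat m_k=\langle z,T_k-\phi_k\rangle$. By Lemma 4(c), (9), (23) and (24),
$$
\hat m_k=\langle\eta,T_k\rangle-\langle\eta,\phi_k\rangle+(\gamma-\hat\gamma)^T\langle X_{-1},T_k-\phi_k\rangle=\mathbb E[\eta T_k]+O_{\mathbb P}(n^{-1/2}+u).
$$
Here we used that $\phi_k$ is independent of $\eta$ on $I_4$. Now $\mathbb E[\eta T_1]=\tau^2$, and
$$
\mathbb E[\eta T_0]+\sum_{k\ge1}\tilde\beta_k\mathbb E[\eta T_k]=\mathbb E[\eta Y_1]=\tau^2\big(\Theta_{11}+A_{1\cdot}^TB_1\big).
$$
Since $\tilde\beta_k=O_{\mathbb P}(1)$ for $k\ge2$, the estimator
$$
\tilde\beta_1+\Big(\hat m_0+\sum_{k\ge2}\tilde\beta_k\hat m_k\Big)\Big/\hat m_1
$$
has error $O_{\mathbb P}(n^{-1/2}+u+a)=O_{\mathbb P}(n^{-1/2}+\bar a)$. ∎

## B Technical lemmas

Lemmas 2–5 assume (14). Let $\Gamma$ be the covariance matrix of the stacked vector $(T,X_{-1})$.

### B.1 The regression on proxies

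**Lemma 2.** *On the event of Lemma 1, the following hold.*

*(a) $|\beta_1-\Theta_{11}|\le C\mu$ and $\|\theta_{S^c}\|_1\le Cs\lambda$. Also $\|\nu\|_{\psi_2}\le C/\sqrt m$, $\|\varepsilon\|_{\psi_2}\le C$ and $\|\mathbb E[T\varepsilon]\|_2=\|\mathbb E[\nu\varepsilon]\|_2\le C\kappa/m$.*

*(b) $\Gamma\succeq cI$, $\Lambda\succeq cI$ and $\max_i\Gamma_{ii}\le C$. The vector $\Gamma^{-1/2}(T,X_{-1})$ has sub-Gaussian norm at most $C$.*

*(c) $\Lambda e_1=\tau^2(1,\pi^T)^T$ and $\|\pi\|_2\le C\{(a\wedge1)+\mu\}$. With $\bar\pi=(0,\pi^T)^T$,*
$$
\bar\pi^T\Lambda^{-1}\bar\pi=e_1^T\Lambda^{-1}e_1-\Omega_{11}=A_{1\cdot}^T\Sigma_W^{-1}A_{1\cdot}+o(1).
$$

*Proof.* (a) Lemma 1 gives $\|b\|_2\le C$, so $\|Vb\|_\infty\le C/m$. The first two bounds follow from Assumption 4. The next two follow from $\|V\|_{\rm op}^2\le K/m$. Finally, $\mathbb E[\nu\varepsilon]=V^T\Sigma_Ee_1-V^T\Sigma_EVb$ has norm at most $\sqrt K\kappa/m+C/m$.

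(b) Write $U=\Pi^TX+U^\perp$, where $U^\perp=H^TW+\nu$. This vector is uncorrelated with $X$, and its covariance is $\Sigma_\perp=H^T\Sigma_WH+O(1/m)\succeq cI$. By (16) and $A^T\Sigma A\preceq\mathrm{Cov}(Z)$, we have $\|\Sigma^{1/2}\Pi\|_{\rm op}\le C$. This bounds $\|\Pi\|_{\rm op}$ and the diagonal of $\Gamma$. For all $x,y$,
$$
\mathrm{Var}(x^TX+y^TU)=\|\Sigma^{1/2}(x+\Pi y)\|_2^2+y^T\Sigma_\perp y\ge c(\|x\|_2^2+\|y\|_2^2).
$$
The sub-Gaussian norm of this variable is at most $C(\|\Sigma^{1/2}(x+\Pi y)\|_2+\|y\|_2)$, which is at most $C$ times its standard deviation. The bound on $\Lambda$ holds because $\Lambda$ is a Schur complement in $\Gamma$.

(c) The vector $\xi$ has blocks $\eta$ and $\pi\eta+U^\perp$. This gives the formula for $\Lambda e_1$, and also
$$
x^T\Lambda^{-1}x=\Omega_{11}x_1^2+(x_{-1}-\pi x_1)^T\Sigma_\perp^{-1}(x_{-1}-\pi x_1).
$$
The remaining claims follow from $\pi=H^TA_{1\cdot}+O(\mu)$ and $\|A\|_{\rm op}\le C$. ∎

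**Lemma 3.** *With high probability, $\|\Gamma^{1/2}(\delta,\Delta)\|_2\le Ct$ and $\lambda\|\Delta\|_1\le Ct^2$. In particular, $\|\delta\|_2\le Ct$.*

*Proof.* Take $L_0$ large. By Lemmas 2(a) and 7(a), with high probability
$$
\|\langle X_{-1},\varepsilon\rangle_{(2)}\|_\infty\le L\lambda/2,\qquad \|\langle T,\varepsilon\rangle_{(2)}\|_2\le Ct.
$$
Put $x=\|\Gamma^{1/2}(\delta,\Delta)\|_2$ and $y=\|T\delta+X_{-1}\Delta\|_{(2)}$. Compare the objective (8) at its minimizer and at $(\beta,\theta)$. Since $\|\theta\|_1-\|\tilde\theta\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+2\|\theta_{S^c}\|_1$, we obtain
$$
y^2+L\lambda\|\Delta\|_1\le Ct\|\delta\|_2+4L\lambda\|\Delta_S\|_1+4L\lambda\|\theta_{S^c}\|_1\le Ct(x+t).
$$
Lemmas 2(b) and 8 now give
$$
x\le y+C\lambda(\|\delta\|_1+\|\Delta\|_1)\le C\sqrt{t(x+t)}+Ct(x+t).
$$
As $t\to0$, this forces $x\le Ct$. The bound on $\lambda\|\Delta\|_1$ follows. ∎

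### B.2 The weights

For $0\le k\le K+1$, let $f_k$ be the linear projection of $T_k$ on $X_{-1}$. Put $t_0=t$ and $t_k=1$ for $k\ge1$. By Lemmas 2 and 3, $f_k$ is Gaussian with standard deviation at most $Ct_k$.

We have $\|T_0\|_{\psi_2}\le\|\varepsilon\|_{\psi_2}+o(1)$. For large $n$, the sub-Gaussian norms of all $T_k$ and $f_k$ are therefore bounded independently of $L$. The vectors $\hat q_k$, $\langle X_{-1},T_k\rangle$ and $\langle X_{-1},f_k\rangle$ have the same mean. For $L_0$ large, Lemma 7(a) gives, with high probability,
$$
\|\langle X_{-1},T_k\rangle-\hat q_k\|_\infty\vee\|\langle X_{-1},f_k\rangle-\hat q_k\|_\infty\le L\lambda,\qquad \|f_k\|\le Ct_k. \tag{23}
$$

**Lemma 4.** *With high probability, (9) and (10) are feasible, $\|\bar w\|\le L^2$, and the following hold.*

*(a) $|\langle\bar w,X_{-1}\Delta\rangle|\le C\min(t^2,\,u+\lambda_0t)$.*

*(b) $\|h+\bar\pi\|_2\le C(u+\lambda_0)$.*

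*(c) If $u\to0$, then $\lambda\|\hat\gamma-\gamma\|_1\le Cu$, $\lambda\|\hat\gamma\|_1\le C\sqrt u$ and $\|\bar w-\eta/\tau^2\|=o_{\mathbb P}(1)$.*

*Proof.* By (23), $f_k$ is feasible in (9). Hence
$$
\|\phi_k\|\le Ct_k,\qquad \|\langle X_{-1},f_k-\phi_k\rangle\|_\infty\le2L\lambda. \tag{24}
$$
Condition on the first three folds and on $X_{-1}$ on $I_4$. Then $\phi_k$ and $f_k$ are fixed, while $\eta\sim N(0,\tau^2I_N)$. Since $\sqrt N\lambda_0\to\infty$, with high probability
$$
|\langle\eta,\phi_k\rangle|\le\lambda_0\|\phi_k\|,\qquad |\langle\eta,f_k-\phi_k\rangle|\le\lambda_0\|f_k-\phi_k\|.
$$
The other constraints in (10) hold for $\eta$ by Lemma 7(a) and the Gaussian tail bound. Thus $\gamma$ is feasible and $\|\hat\gamma\|_1\le\|\gamma\|_1$. The bound $\|\bar w\|\le L^2$ is immediate from (10).

We claim that
$$
|\langle z,f_k\rangle|\le C(u+\lambda_0t_k),\qquad \|\langle\xi,z\rangle-\Lambda e_1\|_2\le C(u+\lambda_0). \tag{25}
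$$
Fix a small constant $c_1>0$. If $u>c_1$, both bounds follow from $\|z\|\le L$ and the Cauchy–Schwarz inequality.

Suppose $u\le c_1$. Put $\Delta_\gamma=\gamma-\hat\gamma$, so that $z-\eta=X_{-1}\Delta_\gamma$. Sparsity of $\gamma$ and $\|\hat\gamma\|_1\le\|\gamma\|_1$ give $\lambda\|\Delta_\gamma\|_1\le2\sqrt u\|\Delta_\gamma\|_2$. Lemma 8 gives
$$
\sqrt{c_0}\|\Delta_\gamma\|_2\le\|z-\eta\|+C\lambda\|\Delta_\gamma\|_1.
$$
For small $c_1$, these imply $\lambda\|\Delta_\gamma\|_1\le C\sqrt u\|z-\eta\|$. The first constraint in (10), which both $z$ and $\eta$ satisfy, gives $\|z-\eta\|^2\le2L\lambda\|\Delta_\gamma\|_1$. Therefore
$$
\|z-\eta\|^2+\lambda\|\Delta_\gamma\|_1\le Cu.
$$
The first bound in (25) now follows from (24) and
$$
\langle z,f_k\rangle=\Delta_\gamma^T\langle X_{-1},f_k-\phi_k\rangle+\langle\eta,f_k-\phi_k\rangle+\langle z,\phi_k\rangle.
$$
For the second, write $\langle\xi,z\rangle=\langle\xi,\eta\rangle+\langle\xi,X_{-1}\rangle\Delta_\gamma$. By Lemma 7(a), with high probability $\|\langle\xi,\eta\rangle-\Lambda e_1\|_2\le\lambda_0$ and $\|\langle\xi,X_{-1}\rangle\|_\infty\le C\lambda$. This proves (25).

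For (a), Hölder's inequality and Lemma 3 give the bound $Ct^2$. The other bound follows from (25), $\|\delta\|_2\le Ct$ and the identity
$$
X_{-1}\Delta=f_0-\sum_{k\ge1}\delta_kf_k.
$$

For (b), use $T_k=f_k+\xi_k$ for $k\ge1$. Then (25) and Lemma 2(c) give
$$
\langle T,z\rangle=\tau^2(1,\pi^T)^T+O(u+\lambda_0).
$$
The first coordinate of the left side is $\hat\tau^2\ge1/L$. Dividing by it proves (b).

For (c), use the bounds above together with $\hat\tau^2=\tau^2+O(u+\lambda_0)$ and $\|\gamma\|_1\le\sqrt{s_\Omega}\|\gamma\|_2\le C\sqrt{s_\Omega}$. ∎

**Lemma 5.** *For either version, with high probability (11) is feasible, the columns of $R$ have norm at most $C$, and*
$$
\|J^{-1}\|_{\rm op}\le4L,\qquad \|\langle X_{-1},R\rangle\|_\infty\le2L\lambda.
$$
*If $\tilde h-h=o_{\mathbb P}(1)$, then $\|Rg\|^2\le h^T\Lambda^{-1}h+o_{\mathbb P}(1)$.*

*Proof.* Let $\Psi^*=(f_1,\dots,f_{K+1})$. Then $\hat S-\langle\Psi^*,\Psi^*\rangle=\Lambda+o_{\mathbb P}(1)$. By (23), Lemma 2(b) and the Gaussian tail bound, $\Psi^*$ is feasible when $L_0$ is large. The constraint $\langle\Psi,\Psi\rangle\preceq\hat S$ bounds the columns of $R$. The balance constraint and (23) bound $\langle X_{-1},R\rangle$.

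Put $\hat\Lambda=\langle T,T\rangle-\langle\Psi,\Psi\rangle$. Since $\langle T,T\rangle-\hat S=o_{\mathbb P}(1)$, we have $\hat\Lambda\succeq(2L)^{-1}I$ with high probability. Substituting $\Psi=T-R$ gives the identity
$$
J+J^T=\hat\Lambda+\langle R,R\rangle.
$$
Hence $x^TJx\ge\|x\|_2^2/(4L)$ for all $x$, which bounds $J^{-1}$. The same identity and $Jg=h$ give
$$
\|Rg\|^2=2g^Th-g^T\hat\Lambda g\le h^T\hat\Lambda^{-1}h.
$$
Suppose $\tilde h-h=o_{\mathbb P}(1)$. As $h$ is bounded, the right side differs from the optimal value of (11) by $o_{\mathbb P}(1)$. That value is at most the value at $\Psi^*$, which is $h^T\Lambda^{-1}h+o_{\mathbb P}(1)$. ∎

### B.3 The mixture used in the lower bounds

The following prior is of the type used by Cai and Guo (2017).

**Lemma 6.** *Assume (15), and put $c_2=\epsilon_0/5\le1/10$. Let $j\in\{s,s_\Omega,s\wedge s_\Omega\}$, $k=(j-1)\wedge n$ and*
$$
0\le\varrho\le c_2(1\wedge j\log p/n).
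$$
*Let $d\in\mathbb R^{p-1}$ equal $\sqrt{\varrho/k}$ on a uniformly random set of $k$ coordinates, and zero elsewhere. Let $Q_d$ be the centered Gaussian law of $(\omega_1,\omega_2,X_{-1})$ whose covariance is the identity, except that $\mathrm{Cov}(X_{-1},\omega_1)=\mathrm{Cov}(X_{-1},\omega_2)=d$.*

*Then the total variation distance between $Q_0^{\otimes n}$ and $\mathbb E_dQ_d^{\otimes n}$ tends to zero. Under $Q_d$, with $\varrho'=\varrho/(1-\varrho)$,*
$$
\omega_2=-\varrho'\omega_1+(1+\varrho')d^TX_{-1}+\omega_3, \tag{26}
$$
*where $\omega_3$ is independent of $(\omega_1,X_{-1})$ and has variance in $[1/2,1]$.*

*Proof.* The residuals $\omega_1-d^TX_{-1}$ and $\omega_2-d^TX_{-1}$ have variance $1-\varrho$ and covariance $-\varrho$. Regressing the second on the first gives (26), with $\mathrm{Var}(\omega_3)=(1-\varrho)(1-\varrho'^2)$.

Write the covariance of $Q_d$ as $I+F_d$, so that $\|F_d\|_{\rm op}=\sqrt{2\varrho}<1/2$. Let $d'$ be an independent copy of $d$. A Gaussian integral gives
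$$
\int\frac{dQ_d\,dQ_{d'}}{dQ_0}=\det(I-F_dF_{d'})^{-1/2}=(1-2d^Td')^{-1}\le e^{4d^Td'}.
$$
Let $\mathcal O$ be the size of the intersection of the two supports, so that $d^Td'=\varrho\mathcal O/k$. The choice of $k$ gives $n\varrho/k\le2c_2\log p$. The moment generating function of the hypergeometric variable $\mathcal O$ is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence
$$
1+\chi^2\big(\mathbb E_dQ_d^{\otimes n},Q_0^{\otimes n}\big)\le\mathbb E\,p^{8c_2\mathcal O}\le\exp\Big(\frac{k^2p^{8c_2}}{p-1}\Big)\to1,
$$
because $k^2\le p^{1-2\epsilon_0}$ and $8c_2<2\epsilon_0$. ∎

## C Auxiliary lemmas

**Lemma 7.** *(a) If $(x_i,y_i)$, $1\le i\le k$, are independent copies of a pair of sub-Gaussian variables $(x,y)$, then for all $\epsilon>0$,*
$$
\mathbb P\Big(\Big|\frac1k\sum_ix_iy_i-\mathbb E[xy]\Big|>\epsilon\|x\|_{\psi_2}\|y\|_{\psi_2}\Big)\le2e^{-ck(\epsilon^2\wedge\epsilon)}.
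$$

*(b) Under Assumption 1, the $n_0\times m$ error matrix has operator norm at most $C(\sqrt{n_0}+\sqrt m)$ with high probability.*

Part (a) is Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). For part (b), $x^TEy$ is sub-Gaussian with variance proxy $C_0$ for fixed unit vectors $x,y$. A union bound over $1/4$-nets of the two spheres gives the claim.

**Lemma 8.** *Let $\Xi$ be a centered random vector of dimension at most $p+K$, with invertible covariance $\Gamma_\Xi$. Suppose the diagonal of $\Gamma_\Xi$ and the sub-Gaussian norm of $\Gamma_\Xi^{-1/2}\Xi$ are bounded by constants. On each fold $j$, with high probability,*
$$
\Big|\|\Xi x\|_{(j)}-\|\Gamma_\Xi^{1/2}x\|_2\Big|\le C\lambda\|x\|_1\qquad\text{for all }x.
$$

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017); see also Vershynin (2018, Section 9.1). If $D$ has $k$ independent isotropic rows with bounded sub-Gaussian norm, then for any bounded set $\mathcal T$, with probability at least $1-2e^{-y^2}$,
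$$
\sup_{x\in\mathcal T}\Big|\|Dx\|_2-\sqrt k\|x\|_2\Big|\le C\Big(\mathrm{width}(\mathcal T)+y\sup_{x\in\mathcal T}\|x\|_2\Big).
$$
Here $\mathrm{width}$ is the Gaussian width. Take $D=\Xi\Gamma_\Xi^{-1/2}$, $y=\sqrt{\log p}$ and $\mathcal T=\{\Gamma_\Xi^{1/2}x:\|x\|_1\le1\}$. This set has radius at most $C$ and width at most $C\sqrt{\log p}$. The claim follows by homogeneity and $|I_j|\ge n_0$. ∎
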